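# THE NUMBER OF STEPS OF THE ITO–KUNISCH ACTIVE SET STRATEGY FOR IMAGE RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set strategy of Ito and Kunisch for total variation denoising, with exactly solved subproblems, terminates provided that it does not stall. The known proof gives the bound $2^m$ for $m$ unknowns. For the isotropic model on a square grid this bound is shown to be optimal up to a constant factor in the exponent. For all values of the parameters there is an open set of images on which the method, started from zero, does not stall and takes $2^{\Omega(m)}$ steps. For one dimensional signals at most $s+1$ steps are needed, where $s$ is the number of jumps of the solution, and this bound is attained.

**Résumé.** On étudie le nombre d'itérations de la stratégie d'ensemble actif d'Ito et Kunisch, les sous-problèmes étant résolus exactement. Pour le débruitage isotrope d'une image de $m$ pixels, il peut être exponentiel en $m$. En dimension un, il est au plus $s+1$, où $s$ est le nombre de sauts de la solution, et cette borne est atteinte.

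## 1. Introduction

This paper determines how far the finite termination theorem of Ito and Kunisch [7, Theorem 3.2] can be improved. That theorem concerns a finite difference version of the restoration problem

$$\min \int_\Omega \Big(\frac{\mu}{2}|\nabla u|^2+g|\nabla u|\Big)dx+\frac12\int_\Omega|u-z|^2dx, \tag{1.1}$$

which for $\mu=0$ is the model of [12]. Algorithm 1 of [7] minimizes the discrete cost exactly, subject to the gradient vanishing on an active set of pixels. It then releases all pixels whose multiplier has left the unit disc, and constrains all other pixels at which the gradient vanishes. The termination proof shows that no active set is repeated, which allows $2^m$ steps for $m$ pixels. In the experiments of [7], carried out with a linearized variant, about eight steps sufficed.

We show that the answer depends on the dimension. For signals the worst case is exactly $m+1$ steps (Theorems 5.2 and 5.3). For images, among the runs covered by the termination theorem, it is $2^{\Theta(m)}$ (Theorem 4.4). The lower bound holds from the initial guess zero and for all $g>0$ and $\mu\ge0$. In the example the active constraints are linearly independent after the first step, and the solution is strictly complementary. For fixed rational $g$ and $\mu$ the data can be written with polynomially many digits.

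We know of no earlier estimate for this algorithm other than $2^m$. More is known about primal-dual active set methods that solve one linear system per step. In [6] global convergence is proved for unilateral problems with an M-matrix, and in [5] such methods are analyzed for isotonic regression and trend filtering. In [11] the authors explain why the iteration count for obstacle problems roughly doubles with each mesh refinement. That growth is polynomial in the number of unknowns.

Exponential examples for pivoting methods go back to [8]. More recent ones concern Wolfe's method [4], the active set method with an arbitrary pivot rule [1], and methods that change many coordinates at once on abstract cubes [13]. In these works the polytope or the cube orientation is designed for the purpose. In (1.1) the operators are prescribed and only $z$ can be chosen. Our auxiliary problem follows the doubling pattern of [4, 8], and it takes from [13] the idea of two coordinates that are improving at alternate steps. For the passage to images the closest work is [9], where general linear systems are encoded in matrices arising from total variation problems on suitably chosen graphs. Here the entire run of a nonlinear iteration has to be reproduced on the fixed pixel grid, with a bounded number of pixels per variable.

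Section 2 describes the algorithm and reduces its local behavior to that of a working set iteration (see [2]) for a quadratic program. In Section 3 a quadratic program with a long run is constructed. Section 4 realizes it in an image and contains the main theorem. Section 5 treats the one dimensional problem.

## 2. Discretized problem and active set strategy

### 2.1. The algorithm

Let $h=1/n$ and $m=(n-1)^2$. An image $u\in\mathbb R^m$ has values $u_{i,j}$ for $0<i,j<n$ and is zero on the boundary. For a *site* $p=(i,j)$ with $0<i,j<n$ put

$$(Du)_p=h^{-1}(u_{i,j}-u_{i-1,j},\;u_{i,j}-u_{i,j-1}).$$

The three pixels in this formula form the *stencil* of $p$. We write $D_J$ for the rows of $D$ belonging to a set $J$ of sites. Up to a constant, problem (3.2) of [7] is

$$\min\ \tfrac12u^tAu-z^tu+g\sum_p|(Du)_p|,\qquad A=\mathrm{Id}+\mu H, \tag{2.1}$$

where $H$ is the five point Dirichlet Laplacian and $|\cdot|$ is the Euclidean norm. Since $H-D^tD$ is diagonal and nonnegative,

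$$A=W+\mu D^tD\quad\text{with a diagonal matrix } W\ge \mathrm{Id}. \tag{2.2}$$

**Algorithm** ([7, Algorithm 1]).

Step 1: Fix $c>0$ and $(u^0,\lambda^0)$ with $|\lambda^0_p|\le1$. Put $k=0$.

Step 2: Let $J^k=\{p:|\lambda^k_p+c(Du^k)_p|\le1\}$ and let $I^k$ be its complement. Find $(u,\lambda)$ with

$$\begin{aligned}
&Au+gD^t\lambda=z,\qquad D_{J^k}u=0,\qquad \lambda_{J^k}\in\operatorname{range}D_{J^k},\\
&|\lambda_p|\le1\ \text{ and }\ \lambda_p\cdot(Du)_p=|(Du)_p|\quad\text{for }p\in I^k.
\end{aligned}\tag{2.3}$$

Step 3: Put $(u^{k+1},\lambda^{k+1})=(u,\lambda)$, increase $k$ and return to Step 2.

The image $u$ in (2.3) is the unique minimizer of (2.1) subject to $D_{J^k}u=0$. For $k\ge1$ we have, independently of $c$,

$$I^k=\{p:(Du^k)_p\ne0\ \text{ or }\ |\lambda_p^k|>1\}. \tag{2.4}$$

The *number of steps* $k^*$ is the least $k\ge1$ such that $|\lambda^k_p|\le1$ for all $p$. Then $u^{k^*}$ is the solution $u^*$ of (2.1). The hypothesis of [7, Theorem 3.2] is that the method does not stall:

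$$J^k\ne J^{k-1}\ \text{ implies }\ u^{k+1}\ne u^k\qquad(k\ge1). \tag{H}$$

Under (H) the cost decreases strictly along $u^1,\dots,u^{k^*}$, so that $k^*\le2^m$.

Dividing $u$ and $z$ by $g/h$ transforms the problem and the algorithm into those with $g=h=1$, with $\mu$ and $c$ replaced by $\mu/h^2$ and $cg/h^2$. **In all proofs we therefore take $g=h=1$.**

### 2.2. Local reduction to a quadratic problem

Let $q$ be a strictly convex quadratic function. For a set $S$ of variables let $x(S)$ minimize $q$ among the vectors vanishing outside $S$. The variables in

$$V(S)=\{i:\partial_iq(x(S))<0\}$$

are called *violated*. The set $S$ is *regular* if $x_i(S)>0$ for $i\in S$ and $\partial_iq(x(S))\ne0$ for $i\notin S$.

**Definition 2.1.** A *chain* for $q$ is a sequence of regular sets $S_1,\dots,S_T$ such that $V(S_1)$ has one element, $S_T$ contains all variables, and for $l<T$

$$V(S_l)\neq\emptyset,\qquad S_{l+1}\subset S_l\cup V(S_l),\qquad V(S_{l+1})\cap\big(S_l\cup V(S_l)\big)=\emptyset. \tag{2.5}$$

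A chain remains a chain if $q$ is multiplied by a positive number or is slightly perturbed.

Let $\bar u$ be an image, put $Z=\{p:(D\bar u)_p=0\}$, and suppose that $D_Z$ is surjective. Fix a partition $Z=Z_0\cup Z_1$ and unit vectors $e_p$ for $p\in Z_1$. Define

$$\bar\lambda_p=0\ \text{ on }Z_0,\qquad \bar\lambda_p=e_p\ \text{ on }Z_1,\qquad \bar\lambda_p=\frac{(D\bar u)_p}{|(D\bar u)_p|}\ \text{ off }Z,\qquad \bar z=A\bar u+D^t\bar\lambda. \tag{2.6}$$

The Hessian $B$ at $\bar u$ of the smooth terms of the cost is given by

$$v^tBv=v^tAv+\sum_{p\notin Z}\frac{\det\big((D\bar u)_p,(Dv)_p\big)^2}{|(D\bar u)_p|^3}. \tag{2.7}$$

For $x\in\mathbb R^{Z_1}$ let $\mathcal V(x)$ be the set of images $v$ with $(Dv)_p=0$ on $Z_0$ and $(Dv)_p=x_pe_p$ on $Z_1$. A symmetric positive definite matrix $\bar Q$ is defined by

$$x^t\bar Qx=\min\{v^tBv:v\in\mathcal V(x)\}. \tag{2.8}$$

**Lemma 2.2.** *Let $S_1,\dots,S_T$ be a chain for $\bar q(x)=\frac12x^t\bar Qx-\bar w^tx$, with $V(S_1)=\{p_0\}$. Every neighborhood of $\bar z$ contains a nonempty open set of data with the following property. If $J^k=\{p_0\}$, then for $l=1,\dots,T$ the pair $(u^{k+l},\lambda^{k+l})$ is uniquely determined, and*

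$$\{p:(Du^{k+l})_p=0\}=Z\setminus S_l,\qquad \{p:|\lambda_p^{k+l}|>1\}=V(S_l),\qquad |\lambda^{k+l}_p|<1\ \text{ on }Z_0. \tag{2.9}$$

*Proof.* Fix $S=S_l$. Put $\lambda_p=(Du)_p/|(Du)_p|$ for $p\notin Z$, and consider the following square system for $u$, $\lambda_Z$ and $\xi\in\mathbb R^S$:

$$Au+D^t\lambda=z,\qquad D_{Z\setminus S}u=0,\qquad (Du)_p=\xi_p\lambda_p,\quad|\lambda_p|^2=1\quad(p\in S). \tag{2.10}$$

For $z=\bar z$ it has the solution $(\bar u,\bar\lambda_Z,0)$, near which it is smooth. Its linearization there, with increments $(v,\nu,x)$ and with $x$ extended by zero to $Z_1$, is

$$Bv+D_Z^t\nu=\dot z,\qquad v\in\mathcal V(x),\qquad e_p\cdot\nu_p=0\quad(p\in S). \tag{2.11}$$

If $\dot z=0$, multiplication by $v$ gives $v^tBv=0$. Hence $v=0$ and $x=0$, and $\nu=0$ because $D_Z^t$ is injective. By the implicit function theorem, (2.10) has a solution depending smoothly on $z$ near $\bar z$.

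Take $z=\bar z+\delta\dot z$ with $\dot z=\sum_{p\in Z_1}\bar w_pD_p^te_p$. Then $Bv\in\operatorname{range}D_Z^t$, so $v$ is the minimizer in (2.8). Multiplying (2.11) by the minimizer that belongs to an arbitrary $x'$ gives

$$(x')^t\bar Qx=\sum_{p\in Z_1}x'_p(\bar w_p-e_p\cdot\nu_p).$$

Thus $e_p\cdot\nu_p=-\partial_p\bar q(x)$ on $Z_1$, and $x=x(S)$. It follows that $\lambda_p=O(\delta)$ on $Z_0$ and

$$\xi_p=\delta x_p(S)+O(\delta^2)\ \text{ on }S,\qquad |\lambda_p|=1-\delta\,\partial_p\bar q(x(S))+O(\delta^2)\ \text{ on }Z_1\setminus S. \tag{2.12}$$

Fix $\delta>0$ so small that, for all $l$, the first order terms decide the signs in (2.12) and $|\lambda_p|<1$ on $Z_0$. The solution of (2.10) for $S_l$ then has the properties (2.9), and it keeps them for all data near $z$.

The solution for $S_1$ satisfies (2.3) with active set $\{p_0\}$. By (2.4), the solution for $S_l$ produces the active set $Z\setminus(S_l\cup V(S_l))$. By (2.5), the solution for $S_{l+1}$ satisfies (2.3) with this active set. The range condition is void, since $D_J$ is surjective for $J\subset Z$. Finally, in each step $u$ is unique, it determines $\lambda$ off $Z$, and $\lambda_Z$ is then determined by the injectivity of $D_Z^t$. $\square$

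## 3. A long chain

Let $L\ge2$, $R=5^L$ and $\varepsilon>0$. The vector $x\in\mathbb R^{3L+1}$ consists of one variable $\gamma_0$ at stage $0$ and three variables $\alpha_j,\beta_j,\gamma_j$ at each stage $j=1,\dots,L$. For $1\le j\le L$ define

$$\begin{aligned}
&t_j=\tfrac12\varepsilon^{3j}(\alpha_j+\beta_j), && d_j=\alpha_j-\beta_j,\\
&r_L=0, && r_{j-1}=r_j+R(t_j-\gamma_j),\\
&\chi_0=1-2\gamma_0, && \chi_j=5\chi_{j-1}-4d_j-R(t_j-\gamma_j),\\
&G_0=\gamma_0-1+r_0, && G_j=\gamma_j-2t_j+1,\\
&P_j=t_j-1+r_j, && E_j=d_j-\chi_{j-1},
\end{aligned}\tag{3.1}$$

and put

$$q(x)=\frac12G_0^2+\frac12\sum_{j=1}^L\big(\varepsilon^{-2j}P_j^2+\varepsilon^{1-2j}G_j^2+\varepsilon^jE_j^2\big)=\frac12x^tQx-w^tx+\text{const}. \tag{3.2}$$

The mechanism is as follows. While the stages below $j$ are running, $\chi_{j-1}$ changes sign at every step. Hence $\alpha_j$ and $\beta_j$ are violated alternately, and neither becomes positive. Once the lower stages have finished, both become positive, and $r_{j-1}$ resets the lower stages to zero. Then $\gamma_j$ cancels the reset, and the lower stages run a second time.

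**Proposition 3.1.** *For sufficiently small $\varepsilon>0$ the function $q$ is strictly convex and has a chain of length $2^{L+1}-1$.*

*Proof.* Use the coordinates $(t_L,\gamma_L,\dots,t_1,\gamma_1,\gamma_0,d_1,\dots,d_L)$. The affine map from these to $(P_L,G_L,\dots,P_1,G_1,G_0,E_1,\dots,E_L)$ is independent of $\varepsilon$, and its linear part is lower triangular with unit diagonal. In particular $q$ is strictly convex. In this order each weight in (3.2) is $\varepsilon$ times the preceding one. Therefore

$$\partial_{t_j}q=\varepsilon^{-2j}\tilde P_j,\qquad\partial_{\gamma_j}q=\varepsilon^{1-2j}\tilde G_j,\qquad\partial_{\gamma_0}q=\tilde G_0,\qquad\partial_{d_j}q=\varepsilon^j\tilde E_j.$$

Here $\tilde P_j,\tilde G_j,\tilde E_j$ are affine in the coordinates, with coefficients polynomial in $\varepsilon$, and they equal $P_j,G_j,E_j$ at $\varepsilon=0$. Moreover

$$\partial_{\alpha_j}q=\varepsilon^j(\tfrac12\tilde P_j+\tilde E_j),\qquad\partial_{\beta_j}q=\varepsilon^j(\tfrac12\tilde P_j-\tilde E_j).$$

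We describe sets $S$ by words with one symbol per stage, stage $L$ being on the left. At a stage $j\ge1$ the symbols $\mathtt0,\mathtt1,\mathtt2,\mathtt3$ stand for $\emptyset$, $\{\beta_j\}$, $\{\alpha_j,\beta_j\}$, $\{\alpha_j,\beta_j,\gamma_j\}$. At stage $0$ the symbols $\mathtt0,\mathtt3$ stand for $\emptyset$, $\{\gamma_0\}$. Define lists of words by

$$\mathcal L_0=(\mathtt0,\mathtt3),\qquad\mathcal L_j=(\mathtt0\mathcal L_{j-1},\ \mathtt1\,\mathtt3^j,\ \mathtt2\,\mathtt0^j,\ \mathtt3\mathcal L_{j-1}).$$

A symbol in front of a list is prefixed to each of its words, and exponents denote repetition. The list $\mathcal L_j$ has $2^{j+2}-2$ words and leads from $\mathtt0^{j+1}$ to $\mathtt3^{j+1}$. We claim that $(\mathtt2\,\mathtt0^L,\ \mathtt3\mathcal L_{L-1})$ is a chain.

*Regularity.* The equations for $x(S)$ at a stage $j\ge1$ are

- $t_j=\gamma_j=d_j=0$ for the symbol $\mathtt0$;
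- $t_j=-\frac12\varepsilon^{3j}d_j$, $\gamma_j=0$, $\tilde E_j=\frac12\tilde P_j$ for $\mathtt1$;
- $\tilde P_j=\gamma_j=\tilde E_j=0$ for $\mathtt2$;
- $\tilde P_j=\tilde G_j=\tilde E_j=0$ for $\mathtt3$.

At stage $0$ the equation is $\gamma_0=0$ or $\tilde G_0=0$. For $\varepsilon=0$ this system is triangular with unit diagonal. Hence its solution converges, as $\varepsilon\to0$, to the solution for $\varepsilon=0$, which we now compute.

In our words a $\mathtt1$ is followed only by $\mathtt3$'s, and a $\mathtt2$ only by $\mathtt0$'s. Solving from the left we find $r_j=R$ to the right of a $\mathtt2$, and $r_j=0$ otherwise. At stage $0$ the symbol $\mathtt0$ gives $\chi_0=1$ and $G_0=r_0-1$, while $\mathtt3$ gives $\gamma_0=1$ and $\chi_0=-1$. For $j\ge1$ write $\chi=\chi_{j-1}$. We obtain the following table, in which the second row uses $\chi=-1$.

| symbol | $(t_j,\gamma_j,d_j)$ | $\chi_j$ | $\frac12P_j+E_j$ | $\frac12P_j-E_j$ | $G_j$ |
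|---|---|---|---|---|---|
| $\mathtt0$ | $(0,0,0)$ | $5\chi$ | $\frac12(r_j-1)-\chi$ | $\frac12(r_j-1)+\chi$ | $1$ |
| $\mathtt1$ | $(0,0,-\frac32)$ | $1$ | $-1$ | $0$ | $1$ |
| $\mathtt2$ | $(1,0,\chi)$ | $\chi-R$ | $0$ | $0$ | $-1$ |
| $\mathtt3$ | $(1,1,\chi)$ | $\chi$ | $0$ | $0$ | $0$ |

In the third row $\chi=5^{j-1}$, so that $\chi_j\le-4$. Thus $|\chi_j|\ge1$ in all cases. For the symbol $\mathtt1$ we have $\beta_j=-d_j$, and in general $\alpha_j,\beta_j=\varepsilon^{-3j}t_j\pm d_j/2$. Hence the variables in $S$ are positive for small $\varepsilon$.

The last three columns give the signs of the derivatives with respect to $\alpha_j,\beta_j,\gamma_j$. To the right of a $\mathtt2$ all derivatives are positive, because $\frac12(R-1)>5^{L-2}$ and $G_0=R-1$. At the other stages the derivatives with respect to variables outside $S$ are nonzero, and the violated variables are:

- for $\mathtt0$ at stage $j\ge1$, the variable $\alpha_j$ if $\chi_{j-1}>0$, and $\beta_j$ if $\chi_{j-1}<0$;
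- for $\mathtt0$ at stage $0$, the variable $\gamma_0$;
- for $\mathtt1$, the variable $\alpha_j$;
- for $\mathtt2$, the variable $\gamma_j$.

All our sets are therefore regular, and $V(\mathtt2\,\mathtt0^L)=\{\gamma_L\}$.

*Condition (2.5).* Consecutive words $S,S'$ have a common prefix of $\mathtt0$'s and $\mathtt3$'s, followed at some stage $j$ by one of the transitions

$$\text{(a) } \mathtt0\to\mathtt3\ \ (j=0),\qquad\text{(b) } \mathtt0\,\mathtt3^j\to\mathtt1\,\mathtt3^j,\qquad\text{(c) } \mathtt1\,\mathtt3^j\to\mathtt2\,\mathtt0^j,\qquad\text{(d) } \mathtt2\,\mathtt0^j\to\mathtt3\,\mathtt0^j.$$

The only element of $S'\setminus S$ is $\gamma_0$, $\beta_j$, $\alpha_j$, $\gamma_j$, respectively, and it belongs to $V(S)$. It remains to show that $V(S')$ is disjoint from $S\cup V(S)$.

At stage $j$ this is read off from the list above. Below stage $j$, the set $V(S')$ is empty in cases (b) and (c), and $S\cup V(S)$ is empty in case (d). In all four cases $\chi_j$ changes sign, and hence so does $\chi_l$ for $l>j$. At a higher stage with symbol $\mathtt0$ the violated variable therefore switches between $\alpha_l$ and $\beta_l$. At a stage with symbol $\mathtt3$ nothing is violated. $\square$

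## 4. Construction of the image

We now look for an image $\bar u$ whose matrix (2.8) is nearly a multiple of the matrix $Q$ in (3.2). The determinant in (2.7) vanishes exactly when the points $(\bar u,v)$ belonging to the three pixels of a stencil are collinear. A site at which the gradient of $\bar u$ is very small but nonzero thus acts on $v$ like a stiff lever.

### 4.1. Networks

A *network* consists of nodes $a$, each with a real height $\ell_a$, and of three kinds of *elements*:

- a *lever* joins three nodes of distinct heights;
- a *spring* joins two nodes of height zero and has a stiffness $\kappa>0$;
- a *port* is an ordered pair of distinct nodes of height zero, and different ports have no common node.

The *graph* of the network is the bipartite incidence graph of nodes and elements. A *displacement* assigns a number $v_a$ to each node. Its energy is $\mathcal E(v)=\sum\kappa(v_a-v_b)^2$, summed over the springs, and its value at a port $(a,b)$ is $v_a-v_b$. It is *admissible* if the three points $(\ell_a,v_a)$ of every lever are collinear.

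**Lemma 4.1.** *There is a network with one port for each variable of (3.2) such that, for every $x$, the minimal energy of an admissible displacement with port values $x$ equals $x^tQx$. Its graph is a minor of a square grid of side $O(\sqrt L)$, with an absolute constant.*

*Proof.* At first all nodes have height zero, and in place of levers we admit equations

$$\sum_{i=1}^k\eta_iv_{a_i}=0,\qquad\text{where }\ \eta_i\ne0,\quad\sum_{i=1}^k\eta_i=0. \tag{4.1}$$

For stage $j$ introduce a reference node $o_j$, and impose $v_{o_j}=v_{o_{j-1}}$ for $j\ge1$. Introduce a node $a$ for each variable and each quantity in (3.1) with index $j$. It represents that quantity by $v_a-v_{o_j}$. Impose the relations (3.1) with their constant terms omitted. These have the form (4.1).

Join the nodes for $P_j,G_j,E_j$ to $o_j$ by springs whose stiffnesses are the weights in (3.2). For each variable form a port from its node and a separate copy of $o_j$, tied to $o_j$ by an equation. The port values then determine the displacement up to a constant, and its energy is $x^tQx$.

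Draw stage $j$ in the $j$-th square of a row of $L+1$ squares. Each stage has bounded size and is joined only to adjacent stages, so there are boundedly many crossings per square. We remove them by the usual crossover with three additions (*cf.* [10]). After inserting copies of nodes along the edges, we may suppose that each crossing is between two equations $v_a=v_{a'}$ and $v_b=v_{b'}$, with $a,b,a',b'$ in cyclic order. Put a new node $e$ at the crossing, and use instead

$$v_a+v_b=2v_e,\qquad v_b+v_{a'}=2v_e,\qquad v_{a'}+v_{b'}=2v_e.$$

These equations impose the same conditions on $a,b,a',b'$, and they can be drawn in three different sectors around $e$.

Next consider an equation (4.1), with its nodes numbered cyclically as they occur in the drawing. Since $\sum\eta_i=0$, there are numbers $\theta_i\ne0$, indexed modulo $k$, with $\theta_i-\theta_{i+1}=\eta_i$. Replace the equation by new nodes $b_i$ of height $1/\theta_i$ and the ring of levers $(a_i,b_i,b_{i+1})$. This preserves planarity. Collinearity for the $i$-th lever means $\theta_i(v_{b_i}-v_{a_i})=\theta_{i+1}(v_{b_{i+1}}-v_{a_i})$, that is,

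$$\eta_iv_{a_i}=\theta_iv_{b_i}-\theta_{i+1}v_{b_{i+1}}.$$

These $k$ conditions can be solved for the $v_{b_i}$ if and only if (4.1) holds.

We have obtained a plane graph with boundedly many vertices and pieces of edges in each square. Only finitely many patterns occur in the squares. Each can be drawn as a minor of a grid of fixed size, with the $i$-th edge leaving through the left or right side placed in row $i$. Hence the graph is a minor of a grid of bounded width and length $O(L)$. Folding this strip back and forth exhibits it as a minor of a square grid of side $O(\sqrt L)$. $\square$

### 4.2. Realization on the pixel grid

Call two sites *adjacent* if their stencils meet. Adjacent sites differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$, and their stencils share exactly one pixel. Thus adjacency makes $\mathbb Z^2$ a triangular lattice. Call the points $(2i,2j)$ with $i\equiv j\pmod3$ *centers*, and let $\mathcal H$ consist of the points that are neither centers nor adjacent to a center.

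The graph induced on $\mathcal H$ is a honeycomb with every edge subdivided once. Indeed, the centers form one class of the proper three-coloring of the triangular lattice $2\mathbb Z^2$. The other two classes form a honeycomb, and $\mathcal H$ consists of its vertices and of the midpoints of its edges. Two midpoints are adjacent only if their edges lie in a common triangle of $2\mathbb Z^2$, and each such triangle contains just one honeycomb edge.

Contracting one class of parallel edges turns a honeycomb into a square grid. By Lemma 4.1 we can therefore represent the nodes and elements by disjoint trees in a piece of honeycomb of diameter $O(\sqrt L)$, with one connecting edge for each incidence. An element has at most three connecting edges. Its tree can thus be pruned to at most three paths issuing from one vertex, and these paths can be handed over to the neighboring nodes. So we may assume that every element is a single vertex.

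The *sites of a node* are the vertices and edge midpoints of its tree, together with the midpoints of its connecting edges. The sites of nodes and elements are called *used*. Take

$$L=\lfloor c_1n^2\rfloor, \tag{4.2}$$

with an absolute constant $c_1>0$ so small that, for large $n$, all used sites fit into the grid at distance at least $10$ from its boundary. A pixel is *free* if it lies in no used stencil. Let $Y$ be the space of images supported on free pixels.

*Every unused site has a free pixel in its stencil.* Near the boundary this is clear. A site outside $\mathcal H$ shares a pixel with the stencil of a center, and that stencil meets no stencil of $\mathcal H$. An unused midpoint has three pixels and only two neighbors in $\mathcal H$. An unused vertex has no used neighbor.

Since $\mathcal H$ contains no triangle, no pixel lies in three used stencils. Stencils of different nodes are disjoint. The stencil of a lever contains one pixel of each of its three nodes. The stencil of a spring or port contains one pixel of each of its two nodes, and a *spare* pixel that lies in no other used stencil.

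Let $Z_0$ be the set of sites of nodes and $Z_1$ the set of ports. The set $Z_0\cup Z_1$ induces a forest, so it can be ordered in such a way that each stencil meets the earlier ones in at most one pixel. The values at the other two pixels can produce any gradient. Hence $D_{Z_0\cup Z_1}$ is surjective.

For a port $p=(a,b)$ give the value $1$ to the pixel of $a$ and the value $0$ to the pixel of $b$. One of the values $0,1$ at the spare pixel makes the gradient a signed coordinate vector, which we call $e_p$. Then $(Dv)_p=x_pe_p$ says that $v_a-v_b=x_p$ and prescribes the value at the spare pixel.

For $\tau>0$ define an image $u_\tau$ as follows:

- on the stencils of a node $a$ it equals $\tau^2\ell_a$;
- at the spare pixel of a spring of stiffness $\kappa$ it equals $\tau/(\kappa\rho^3)$, where $\rho\in\{1,\sqrt2\}$ is the length of the gradient, at the spring, of the indicator function of that pixel;
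- elsewhere it equals zero.

**Lemma 4.2.** *Let $\tau$ be so small that $|(Du_\tau)_p|\le1$ for all $p$. Let $y\in Y$ satisfy $|(Dy)_p|\ge2$ at all unused sites, and put $\bar u=u_\tau+y$. Then $Z=Z_0\cup Z_1$ and*

$$\|\tau\bar Q-Q\|\le C\tau,$$

*where $C$ is independent of $\tau$ and $y$.*

*Proof.* At unused sites $|(D\bar u)_p|\ge1$, and at used sites $D\bar u=Du_\tau$. This gives the assertion about $Z$.

An image $v\in\mathcal V(x)$ is constant on the stencils of each node, so it defines a displacement with port values $x$. Every such displacement arises in this way. In (2.7) a spring contributes $\tau^{-1}\kappa(v_a-v_b)^2$. A lever contributes $\tau^{-2}$ times the square of a linear form which is independent of $\tau$ and $y$, and which vanishes exactly in the collinear case. Collecting these forms in a matrix $\Lambda$ we obtain

$$\tau\,v^tBv=\mathcal E(v)+\tau^{-1}|\Lambda v|^2+\tau\,v^tB_0v,\qquad0\le B_0\le A+D^tD.$$

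Let $v(x)$ minimize $\mathcal E$ on $\mathcal V(x)\cap\ker\Lambda$, and let $2\pi(x)$ be a Lagrange multiplier for the constraint $\Lambda v=0$. Both can be chosen linear in $x$. By Lemma 4.1, $\mathcal E(v(x))=x^tQx$, and $\mathcal E(v)+2\pi(x)\cdot\Lambda v\ge x^tQx$ on $\mathcal V(x)$. Since $\tau^{-1}|\Lambda v|^2\ge2\pi\cdot\Lambda v-\tau|\pi|^2$, we conclude that

$$-\tau|\pi(x)|^2\le x^t(\tau\bar Q-Q)x\le\tau\,v(x)^t(A+D^tD)v(x).\qquad\square$$

### 4.3. The first step

If $u^0=0$ and $\lambda^0=0$, then all sites are active. Since $D$ is injective, (2.3) gives

$$u^1=0,\qquad\lambda^1=\Theta z,\qquad\text{where }\ \Theta=D(D^tD)^{-1}.$$

We use the free pixels to arrange that exactly one prescribed site remains active.

**Lemma 4.3.** *Let $p_0\in Z_1$ and let $\tau$ be as in Lemma 4.2. Then $y$ in that lemma can be chosen such that the data $\bar z$ of (2.6) satisfy $(\Theta\bar z)_{p_0}=0$ and $|(\Theta\bar z)_p|\ge2$ for all $p\ne p_0$.*

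*Proof.* For an image $\psi$ put $y_\psi=W^{-1}D^tD\psi$. By (2.2),

$$\Theta Ay_\psi=D(\psi+\mu y_\psi). \tag{4.3}$$

Call a site $(i,j)$ *inner* if $3\le i,j\le n-2$. Suppose that $\psi$ is the restriction to the grid of a discrete harmonic function on $\mathbb Z^2$. Then $y_\psi$ is supported on the outermost ring of pixels. Hence $y_\psi\in Y$, and at inner sites $Dy_\psi=0$ and $\Theta Ay_\psi=D\psi$. Taking $\psi$ linear we obtain a linear map $\zeta\mapsto y(\zeta)$ from $\mathbb R^2$ to $Y$ with $(\Theta Ay(\zeta))_{p_0}=\zeta$.

Let $Y_0=\{y\in Y:(\Theta Ay)_{p_0}=0\}$. We claim that none of the maps

$$y\mapsto(\Theta Ay)_p\quad(p\ne p_0),\qquad y\mapsto(Dy)_p\quad(p\text{ unused}) \tag{4.4}$$

vanishes identically on $Y_0$.

First let $p$ be inner, and write $p_0=(i_0,j_0)$. The harmonic function $\psi=(i-i_0)(j-j_0)$ has $(D\psi)_{(i,j)}=(j-j_0,\,i-i_0)$, which vanishes only at $p_0$. This settles the first map. For the second, take the indicator function of a free pixel in the stencil of $p$ and subtract a suitable $y(\zeta)$.

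If $p$ is not inner, let $\psi$ be the indicator function of the pixel $p$. Both $y_\psi$ and $\psi+\mu y_\psi$ are positive at $p$, nonpositive at its four neighbors and zero elsewhere. By (4.3) we have $y_\psi\in Y_0$, and neither map vanishes on $y_\psi$. This proves the claim.

A real vector space is not a finite union of proper subspaces. Hence there is $y^0\in Y_0$ at which all the maps (4.4) are nonzero. Put $y=Ky^0+y(\zeta)$. Then

$$\Theta\bar z=K\,\Theta Ay^0+\Theta Ay(\zeta)+\big(\Theta Au_\tau+\Theta D^t\bar\lambda\big).$$

Since $\Theta D^t$ is an orthogonal projection, the term in parentheses has norm at most $C'=|\Theta Au_\tau|+\sqrt m$. Choose $K$ so large that, for all $|\zeta|\le C'$, we have $|(Dy)_p|\ge2$ at unused sites and $|(\Theta\bar z)_p|\ge2$ for $p\ne p_0$. The map $\zeta\mapsto\zeta-(\Theta\bar z)_{p_0}$ is then continuous and maps the disc $|\zeta|\le C'$ into itself. By Brouwer's theorem it has a fixed point, and there $(\Theta\bar z)_{p_0}=0$. $\square$

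### 4.4. The lower bound

**Theorem 4.4.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For all $n\ge n_0$, $g>0$ and $\mu\ge0$ there is a nonempty open set of data $z\in\mathbb R^m$, $m=(n-1)^2$, on which the algorithm, with any $c>0$ and with $u^0=0$, $\lambda^0=0$, has uniquely determined iterates and satisfies*

$$2^{c_0m}\le k^*\le2^m,\qquad u^k\ne u^*\ \text{ for }k<k^*.$$

*Moreover (H) holds, $D_{J^k}$ is surjective for every $k\ge1$, and the final multiplier satisfies $|\lambda_p^*|<1$ wherever $(Du^*)_p=0$.*

*Proof.* Choose $L$ by (4.2). Choose $\varepsilon$ and the chain $S_1,\dots,S_T$ by Proposition 3.1, and let $V(S_1)=\{p_0\}$. By Lemma 4.2 we can fix $\tau$ so small that, for every $y$ admitted there, this is also a chain for

$$\bar q(x)=\tfrac12x^t\bar Qx-\tau^{-1}w^tx.$$

Now choose $y$ by Lemma 4.3. For all $z$ near $\bar z$ we have $J^1=\{p_0\}$. Within this neighborhood Lemma 2.2 provides an open set of data on which (2.9) holds with $k=1$. Hence

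$$k^*=T+1=2^{L+1}\ge2^{c_1m}.$$

The sets on which the gradients of $u^1,\dots,u^{k^*}$ vanish are distinct, so these iterates are distinct. We have $J^k\subset Z$ for $k\ge1$, and $J^k=Z_0$ for $k\ge k^*-1$. This gives surjectivity and (H), and (H) gives the upper bound. The last assertion is (2.9) for $l=T$. $\square$

**Proposition 4.5.** *For fixed rational $g>0$ and $\mu\ge0$, the open set in Theorem 4.4 can be chosen to contain an image whose entries have $n^{O(1)}$ binary digits.*

*Proof.* Call a quantity *moderate* if its modulus is at most $2^{n^{O(1)}}$. We go through the parameters in the order in which they were chosen. All bounds are uniform in $S$.

By Cramer's rule, $x_i(S)$ and $\partial_iq(x(S))$ are quotients of polynomials in $\varepsilon$ of degree $n^{O(1)}$ with moderate integer coefficients. By Cauchy's bound, the nonzero roots of these polynomials have moderate reciprocals. Hence $1/\varepsilon$ can be taken to be a moderate integer. The quotients are then rationals of polynomial length, as are the entries of $Q$ and of the inverses of its principal submatrices. The chain therefore survives all perturbations of $Q$ below a threshold with moderate reciprocal.

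The heights and stiffnesses can be taken rational and of polynomial length. Each row of $\Lambda$ is a rational row of polynomial length times a factor which, together with its reciprocal, is moderate. So $v(x)$ and $\pi(x)$ can be chosen as linear maps of moderate norm. Thus $C$ in Lemma 4.2 is moderate, and $1/\tau$ can be taken moderate.

The space $Y_0$ has a rational basis $y_1,y_2,\dots$ of polynomial length. Each of the at most $2m$ maps (4.4) vanishes at $\sum_it^iy_i$ for at most $m$ values of $t$. We can therefore take $y^0$ of this form with a positive integer $t\le2m^2+1$. Then $K$ can be taken moderate, and $\bar u$, $\bar z$ and $B$ are moderate.

In (2.11), with an arbitrary right-hand side, eliminate $x_p$ and $e_p\cdot\nu_p$ for $p\in S$. As the $e_p$ are signed coordinate vectors, what remains is a saddle point system formed from $B\ge\mathrm{Id}$ and linearly independent rows of the integer matrix $D_Z$. Its inverse has moderate norm. The second derivatives of (2.10) are moderate on a ball whose radius has moderate reciprocal. By the contraction proof of the implicit function theorem, the solution of (2.10) exists on a ball of the same kind around $\bar z$. Its Lipschitz constant and the constants in (2.12) are moderate.

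Consequently $1/\delta$ can be taken moderate, and the open set contains a ball with moderate center and with a radius of moderate reciprocal. Such a ball contains a dyadic point of polynomial length. $\square$

**Remark 4.6.** The range condition in (2.3) is used only in the first step. By Lemma 2.2, for the same data the initial set $J^0=\{p_0\}$ leads to $2^{L+1}-1$ steps, and all multipliers are unique without that condition. The initial set $J^0=\emptyset$ leads to one step. Thus a single wrongly constrained pixel can cost exponentially many steps, whatever rule is used to select multipliers.

**Remark 4.7.** The images constructed here contain contrasts on widely separated scales, and the open set obtained is very small. Theorem 4.4 makes no assertion about typical images, or about the linearized and penalized Algorithm 2 of [7].

## 5. One dimensional problem

Now let $m=n-1$ and $(Du)_i=(u_i-u_{i-1})/h$ with $u_0=0$, and let $H$ be the three point Dirichlet Laplacian, as in [7, Section 3.3]. Formulas (2.1)–(2.4) are unchanged, and $D$ is invertible. A *jump* of $u$ is an index $i\in\{1,\dots,m\}$ with $(Du)_i\ne0$. For $\mu=0$ the problem can be solved directly by the taut string method [3]. Our concern is the number of steps of the algorithm.

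Again take $g=h=1$. Put $x^k=Du^k$, $w=D^{-t}z$ and $M=DA^{-1}D^t$. Then

$$x^k=M(w-\lambda^k)\qquad(k\ge1). \tag{5.1}$$

Recall that an irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [14]. The tridiagonal matrix $M_0=DW^{-1}D^t$ is of this kind. If $\mu=0$ then $M=M_0$. Otherwise (2.2) gives $M=\mu^{-1}\big(\mathrm{Id}-(\mathrm{Id}+\mu M_0)^{-1}\big)$. In both cases $M_{ij}\le0$ for $i\ne j$, and $M_{i,i+1}<0$.

Hence $\omega=M^{-1}(1,\dots,1)^t$ is positive. Define

$$\|e\|_\omega=\max_i\frac{|e_i|}{\omega_i},\qquad\rho_k=\max_i\frac{(|\lambda^k_i|-1)_+}{\omega_i}.$$

For $\sigma=\pm1$ we have the maximum principle

$$\sigma e_i=\|e\|_\omega\,\omega_i>0\quad\text{implies}\quad\sigma(Me)_i>0. \tag{5.2}$$

Indeed, the vector $\sigma e-\|e\|_\omega\,\omega$ is nonpositive and vanishes at $i$, so $\sigma(Me)_i\ge\|e\|_\omega(M\omega)_i=\|e\|_\omega$.

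**Lemma 5.1.** *For $l\ge k\ge1$ we have $\|\lambda^k-\lambda^l\|_\omega\le\rho_k$.*

*Proof.* Suppose that $e=\lambda^k-\lambda^l\ne0$, and choose $i,\sigma$ as in (5.2). By (5.1), $\sigma(x_i^l-x_i^k)>0$. Hence one of the following holds:

(a) $\sigma x_i^l>0$, so that $\sigma\lambda_i^l=1$ and $\sigma\lambda_i^k=1+\|e\|_\omega\,\omega_i$;

(b) $\sigma x_i^k<0$, so that $\sigma\lambda_i^k=-1$ and $\sigma\lambda_i^l=-1-\|e\|_\omega\,\omega_i$.

It follows that $\|e\|_\omega\le\max(\rho_k,\rho_l)$, and it suffices to show that $\rho_{k+1}\le\rho_k$.

If $l=k+1$, case (b) is impossible, since $x^k_i\ne0$ implies $i\in I^k$ and thus $|\lambda_i^{k+1}|\le1$. Therefore $\|\lambda^k-\lambda^{k+1}\|_\omega\le\rho_k$. Since $|\lambda_i^{k+1}|\le1$ on $I^k$ and $|\lambda_i^k|\le1$ on $J^k$, we obtain $\rho_{k+1}\le\rho_k$. $\square$

**Theorem 5.2.** *For the one dimensional problem with any $g>0$, $\mu\ge0$, $c>0$ and any initial pair, $k^*\le s+1$, where $s$ is the number of jumps of $u^*$.*

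*Proof.* Suppose that $\rho_k>0$, and choose $i=i_k$ and $\sigma$ with $\sigma\lambda_i^k=1+\rho_k\omega_i$. Then $x^k_i=0$ and $i\in I^k$.

If $l>k$ and $i\in I^{l-1}$, then $\sigma\lambda_i^l\le1$, so $\sigma(\lambda^k-\lambda^l)_i\ge\rho_k\omega_i$. By Lemma 5.1 we can apply (5.2) to $e=\lambda^k-\lambda^l$. This gives $\sigma x_i^l>\sigma x_i^k=0$, and hence $i\in I^l$.

By induction, $i_k$ is a jump of every iterate after $u^k$, although it is not a jump of $u^k$. The indices $i_k$ are therefore distinct, the algorithm terminates, and all $i_k$ are jumps of $u^*$. Thus $\rho_k>0$ for at most $s$ values of $k$. $\square$

**Theorem 5.3.** *For all $g>0$, $\mu\ge0$ and $0\le s\le m$ there are one dimensional data such that $u^*$ has $s$ jumps and the algorithm, started from $u^0=0$, $\lambda^0=0$, takes exactly $s+1$ steps.*

*Proof.* Define $\varphi^k\in\mathbb R^m$ by $\varphi_i^k=0$ for $i<k$, $\varphi^k_k=1$, and $(M\varphi^k)_i=0$ for $i>k$. The trailing principal submatrices of $M$ have positive inverses, so $\varphi^k_i>0$ for $i\ge k$. Choose numbers $\eta_k>0$ successively such that $\eta_1\varphi_i^1<1$ for all $i$, and $\eta_{k+1}\varphi_i^{k+1}<\eta_k\varphi_i^k$ for $i\ge k$. With $\sigma_i=(-1)^{i+1}$ put

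$$y^k=\sum_{j=1}^k\sigma_j\eta_j\varphi^j,\qquad w_i=y^s_i+\sigma_i\quad(i\le s),\qquad w_i=y_i^s\quad(i>s),\qquad z=D^tw.$$

For $l>k$ the difference $y^l-y^k$ vanishes at the indices $i\le k$. At $i>k$ it is an alternating sum with decreasing terms, so it has the sign $\sigma_{k+1}$ and modulus in $(0,1)$.

We claim that $x^{k+1}=My^k$ and $\lambda^{k+1}=w-y^k$ for $0\le k\le s$. For $i>k$ we have $(My^k)_i=0$. For $i\le k$ we have $(w-y^k)_i=\sigma_i$ and

$$\sigma_i(My^k)_i=\eta_i(\varphi^i)^tM\varphi^i+\sigma_i\big(M(y^k-y^i)\big)_i>0,$$

because $\sigma_i(y^k-y^i)$ is nonpositive and vanishes at $i$. Furthermore $|(w-y^k)_i|>1$ exactly for the indices $i=k+1,k+3,\dots$ not exceeding $s$.

For $k=0$ the proposed pair solves (2.3) with all indices active. By (2.4), the pair with index $k$ produces the inactive set

$$\{1,\dots,k\}\cup\big(\{k+1,k+3,\dots\}\cap[1,s]\big).$$

For $k<s$ this set contains the jumps of the next pair, and it contains none of the indices $k+2,k+4,\dots$ at which the next multiplier exceeds one in modulus. So the next pair solves (2.3), and the claim follows by induction. The first multiplier bounded by one is $\lambda^{s+1}$, and $x^{s+1}$ has exactly $s$ nonzero entries. $\square$
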